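# On Bounded Valleys in Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level sets of the training loss of a pyramidal network are known to be unbounded once its first hidden layer is wider than the number $N$ of samples. We show that width $N-1$ in any one hidden layer suffices, and that width $N-2$ in all of them does not. For standard smooth activations the threshold is lower by at most a polylogarithmic term. At every fixed depth, tanh, sigmoid, softplus, SiLU and GELU networks of width $N-\mathrm{polylog}\,N$ have, on an open set of data, suboptimal local minima whose Hessian is positive definite in all $\Theta(N^2)$ parameters.

## 1. Introduction

Nguyen (2019) proved that the sublevel sets of the loss of a wide network are connected and unbounded. The second property says that no valley is closed on all sides, and it rules out strict local minima. On general data its proof uses a layer with at least $N$ neurons.

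There are two reasons to expect that far fewer neurons would do. For Leaky-ReLU the property holds at every width, by rescaling. Moreover, with scalar output the loss depends on the parameters only through $N$ numbers, and a network of depth $L$ has more parameters than that already at width about $\sqrt{N/L}$. For smooth activations, Li, Ding and Sun (2018) could only place the width at which bad basins disappear between $1$ and $N$. This leads to the following question:

*Do valleys become unbounded as soon as the parameters outnumber the samples, or is a layer of width close to $N$ necessary?*

We show that such a layer is necessary.

- For each standard smooth activation listed above, a network of depth $L$ and constant width $n$ has a bad local minimum with positive definite Hessian on an open set of data, whenever $N\ge n+(3+\log_2 n)^{3L}$ (Theorem 3.1).
- Over the class of activations of Nguyen (2019), an architecture always has unbounded level sets if and only if its input layer or some hidden layer has width at least $N-1$ (Theorem 4.1).
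- Among the piecewise linear activations of that class, a second kink already produces bounded valleys with $N=n+O(\log n)$ samples at every depth (Theorem 5.1).

The first result is the main one. Its proof uses two groups of samples. A group of polylogarithmic size holds the parameters near an affine subspace, and a group of exactly $n$ samples creates positive curvature along that subspace. The proofs of two auxiliary lemmas are in the appendix.

## 2. Background

Let $X\in\mathbb R^{N\times d}$ have distinct rows. A network with $L\ge2$ layers has widths $n_0=d,n_1,\dots,n_L=m$ and parameters $\theta=(W_l,b_l)_{l=1}^L$. With $F_0=X$ and a continuous activation $\sigma$, we set
$$Z_l=F_{l-1}W_l+\mathbf 1b_l^T,\qquad F_l=\sigma(Z_l)\ \ (l<L),\qquad F_L=Z_L .$$
We write $H=L-1$. The network has *constant width $n$* if $n_0=\dots=n_H=n$ and $m=1$. The loss is $\Phi(\theta)=\varphi(F_L(\theta))$. All our examples use the square loss $\frac12\|F_L-Y\|_F^2$. Connected means path-connected, and $\circ$ is the entrywise product.

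The first two assumptions below are those of Nguyen (2019). The third implies the second.

**Assumption 2.1.** $\sigma$ is a monotonic bijection of $\mathbb R$.

**Assumption 2.2.** Distinct translates of $\sigma$ are linearly independent.

**Assumption 2.3.** $\sigma$ is real analytic and is not a polynomial in $\sigma'$. For any distinct $a_1,\dots,a_k\in\mathbb R$, the functions
$$1,\quad \sigma(t+a_i),\quad t^j\sigma'(t+a_i),\quad t^j\sigma''(t+a_i)\qquad(1\le i\le k,\ j\ge0)$$
are linearly independent.

**Lemma 2.4.** *Assumption 2.3 holds for tanh, sigmoid, softplus, SiLU, GELU, and the leaky softplus $\gamma t+(1-\gamma)\log(1+e^t)$ with $0<\gamma<1$.*

The leaky softplus also satisfies Assumption 2.1.

**Definition 2.5.** A *valley* is a connected component of a set $\{\Phi<\alpha\}$. For the square loss, a valley is *bad* if $\Phi$ is bounded away from zero on it, and a local minimum is *bad* if its value is positive.

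A strict local minimum $\theta^*$ is a one-point component of its level set. For $\alpha$ slightly above $\Phi(\theta^*)$, its valley lies in a small ball. So a bad strict local minimum gives a bounded bad valley. It also forces $[X,\mathbf 1]$ to have full column rank. The next lemma therefore shows that, at the widths of interest, such a minimum is not global.

**Lemma 2.6.** *Let Assumption 2.2 hold, and let $\sigma$ have a nonzero derivative at some point. If the network has constant width $n\ge N/2$ and $\operatorname{rank}[X,\mathbf 1]=n+1$, then the square loss has infimum zero.*

## 3. Key Result: Smooth Networks of Width $N-\mathrm{polylog}\,N$ Have Bounded Valleys

**Theorem 3.1.** *Let Assumption 2.3 hold, let the network have $L\geq 2$ layers and constant width $n$, and let*
$$N\ \ge\ n+(3+\log_2n)^{3L}.$$
*Then there is a nonempty open set of data $(X,Y)$ for which the square loss has a bad local minimum with positive definite Hessian.*

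For fixed $L$, and even for $L\le \log_2 N/(4\log_2\log_2 N)$, one can take $n=(1-o(1))N$. The network then has about $(L-1)N^2$ parameters, while the Gauss–Newton part of the Hessian has rank at most $N$. The residuals supply the curvature in all other directions. By Lemma 2.6 the minimum is not global, so its sublevel set is disconnected. Theorem 6.1 of Nguyen (2019) excludes bad valleys at constant width $N$. That width is thus optimal up to lower order terms for each activation in Lemma 2.4.

We first normalize the activation. Pick $a$ with $\sigma'(a)\sigma''(a)\neq0$. Replacing $\sigma(t)$ by $\pm(\sigma(a\pm t)-\sigma(a))$ amounts to an invertible affine change of parameters, and it preserves Assumption 2.3. So we may assume that $\sigma(0)=0$ and that $\sigma',\sigma''>0$ on an open interval $I\ni0$.

Write $n=\sum_i2^{q_i}$ in binary, and index the coordinates of $\mathbb R^n$ by the disjoint union of the cubes $G_i=\{\pm1\}^{q_i}$. For $S\subseteq\{1,\dots,q_i\}$, let $\chi_{i,S}(g)=\prod_{k\in S}g_k$ on $G_i$, and let it vanish on the other cubes. These vectors form an orthogonal basis of $\mathbb R^n$. The spaces
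$$A_k=\operatorname{span}\{\chi_{i,S}:|S|\le k\}$$
contain $\mathbf 1$ and satisfy $A_1\circ A_k\subseteq A_{k+1}$.

**Lemma 3.2.** *There are invertible $n\times n$ matrices $Z$ and $F=\sigma(Z)$ such that, with $C=F^{-1}Z$ and $v=F^{-1}\mathbf 1$, the following hold:*

1. *Every $\chi_{i,S}$ is an eigenvector of $Z$ and of $F$. The eigenvalues are positive when $S=\emptyset$.*
2. *The entries of $Z$ lie in $I$, and the columns of $\sigma'(Z)$ lie in $A_1$.*
3. *There are $u_0,\dots,u_H\in A_0$ with $v^Tu_l=1$, and $t_1,\dots,t_H\in\mathbb R$, such that $Cu_{l-1}+t_l\mathbf 1\in I^n$ and $u_l=\sigma(Cu_{l-1}+t_l\mathbf 1)$.*

**Proof:** Let $\tau$ be the inverse of $\sigma'|_I$, and let $\psi(y)=\sigma(\tau(y))$. By Assumption 2.3 and analyticity, $\psi$ is not a polynomial. Since $\psi'(y)=y\tau'(y)$, neither is $\tau$. Hence there is a point $\rho$ with $\tau(\rho),\psi(\rho)>0$ at which no derivative of $\tau$ or $\psi$ of order at most $\log_2n$ vanishes. For small $\beta>0$, define
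$$Z_{gh}=\begin{cases}\tau(\rho+\beta\langle g,h\rangle)&g,h\text{ in the same cube},\\0&\text{otherwise.}\end{cases}$$
The second statement is immediate. Both $Z$ and $F$ are block diagonal, and each block is a convolution on $G_i$. The eigenvalue of $Z$ at $\chi_{i,S}$ is
$$\sum_{g\in G_i}\tau\Big(\rho+\beta\sum_kg_k\Big)\chi_{i,S}(g)=2^{q_i}\tau^{(|S|)}(\rho)\,\beta^{|S|}+O(\beta^{|S|+1}).$$
The same formula holds for $F$ with $\psi$ in place of $\tau$. This gives invertibility and the first statement.

The vector $v$ and the restriction of $C$ to $A_0$ involve only the eigenvalues with $S=\emptyset$, so they extend smoothly to $\beta=0$. Take $u_0=c\mathbf 1$ with $c=1/(v^T\mathbf 1)$. At $\beta=0$, the restriction of $C$ is a scalar, and $c$ equals $\psi(\rho)$ divided by the number of cubes. Thus $c\in\sigma(I)$, and the third statement holds at $\beta=0$ with all $u_l=c\mathbf 1$. The left side of the equation $v^T\sigma(Cu_{l-1}+t\mathbf 1)=1$ has positive derivative in $t$ there. Applying the implicit function theorem for $l=1,\dots,H$ in turn gives the statement for small $\beta$. $\square$

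In particular, $Z$, $F$ and $C$ are symmetric, and $v$ and $e:=C^{-1}\mathbf 1$ are positive vectors in $A_0$. We define $\theta^*$ by
$$W_l=C+w_l\,v\mathbf 1^T,\quad b_l=-w_l\mathbf 1\quad(l\le H),\qquad W_L=\mathbf 1,\quad b_L=0 .$$
The numbers $w_l$ are chosen in Lemma 3.5. They are always large enough to make every entry of $W_l$ positive. Let
$$T=\{(\dot W_l,\dot b_l)_{l=1}^L:\ \dot b_l=0\text{ and the columns of }\dot W_l\text{ are orthogonal to }A_H\},\qquad M=\theta^*+T .$$
Dots denote derivatives along a straight line in parameter space. They satisfy $\dot F_0=\ddot F_0=0$ and
$$\begin{aligned}\dot Z_l&=\dot F_{l-1}W_l+F_{l-1}\dot W_l+\mathbf 1\dot b_l^T,&\dot F_l&=\sigma'(Z_l)\circ\dot Z_l,\\ \ddot Z_l&=\ddot F_{l-1}W_l+2\dot F_{l-1}\dot W_l,&\ddot F_l&=\sigma'(Z_l)\circ\ddot Z_l+\sigma''(Z_l)\circ\dot Z_l\circ\dot Z_l,\end{aligned}\tag{1}$$
where the formulas on the right are for $l\le H$. The first group of samples controls the directions along $M$.

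**Lemma 3.3.** *Let $\Phi_1$ be the square loss of the $n$ samples with inputs $X=F$ and labels $Y_1=F_L(\theta^*)-\mathbf 1$. At $\theta^*$, the restriction of $\Phi_1$ to $M$ has zero gradient and positive definite Hessian.*

**Proof:** Since $FW_l+\mathbf 1b_l^T=Z$, we have $Z_l=Z$ and $F_l=F$ at every hidden layer. Define
$$\Delta_L=\mathbf 1,\qquad R_l=\Delta_{l+1}W_{l+1}^T,\qquad \Delta_l=\sigma'(Z)\circ R_l .$$
These matrices have positive entries. By Lemma 3.2 and backward induction, the columns of $\Delta_l$ lie in $A_{L-l}$.

Fix a direction in $T$. The columns of $F\dot W_l$ are orthogonal to $A_H$, because $F$ is symmetric and preserves $A_H$. Multiplication by an element of $A_1$ maps $A_k^\perp$ into $A_{k-1}^\perp$. By forward induction in (1), the columns of $\dot Z_l$ are therefore orthogonal to $A_{L-l}$ for $l\le L$, and those of $\dot F_l$ are orthogonal to $A_{L-l-1}$ for $l\le H$.

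It follows that $\dot\Phi_1=\mathbf 1^T\dot Z_L=0$. It also follows that all the mixed terms $\langle\Delta_{l+1},\dot F_l\dot W_{l+1}\rangle$ vanish, so (1) gives
$$\langle\Delta_{l+1},\ddot Z_{l+1}\rangle=\langle\Delta_l,\ddot Z_l\rangle+\langle R_l\circ\sigma''(Z),\dot Z_l\circ\dot Z_l\rangle .$$
Since $\ddot Z_1=0$, we obtain
$$\ddot\Phi_1=\|\dot Z_L\|^2+\sum_{l=1}^H\langle R_l\circ\sigma''(Z),\dot Z_l\circ\dot Z_l\rangle\ \ge0 .$$
Equality forces $\dot Z_l=0$ for all $l$. Then $F\dot W_l=0$ for all $l$, so the direction is zero. $\square$

The second group must control all directions transverse to $M$. There are more than $n$ of these, so the few samples have to serve many neurons at once. We place them in subspaces on which each layer computes only a few different functions.

For $|S|\le H$, let $B=A_0+\mathbb R\chi_{i,S}$. This is the space of vectors that are constant on each part of a partition of the coordinates into $\kappa\le2+\log_2n$ parts. It is invariant under $\sigma$ and under $W_l^T$ for $l\le H$. So at $\theta^*$, an input $x\in B$ has pre-activations $z_l(x)\in B$ and features $f_l(x)\in B$ at every hidden layer. We put $f_0(x)=x$ and write $z_l^1,\dots,z_l^\kappa:B\to\mathbb R$ for the values of $z_l$ on the parts. A point of $B$ is a *regular image* of $f_l$ if it equals $f_l(x)$ for some $x$ at which $f_l:B\to B$ has invertible derivative.

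**Lemma 3.4.** *Fix $l\le H$ and $w_1,\dots,w_{l-1}$ such that $u_{l-1}$ is a regular image of $f_{l-1}$. Let $U$ be a finite-dimensional space of analytic functions on $B$. For all sufficiently large $w_l$, the following hold:*

1. *$u_l$ is a regular image of $f_l$.*
2. *If $c_0,\dots,c_\kappa\in\mathbb R$ and $p_j,q_j\in U$ satisfy*
$$c_0+\sum_{j=1}^\kappa\big(c_j\sigma(z_l^j)+p_j\sigma'(z_l^j)+q_j\sigma''(z_l^j)\big)=0\quad\text{on }B,$$
*then all $c_j,p_j,q_j$ are zero.*

**Proof:** Every $f\in B$ can be written uniquely as $f=u+se$ with $v^Tu=1$. The pre-activation that layer $l$ computes from $f$ is
$$Cf+w_l(v^Tf-1)\mathbf 1=Cu+\lambda s\mathbf 1=C(u+\lambda se),\qquad\lambda=1+w_l\,v^Te .$$
This is an affine bijection of $B$, and $\lambda\to\infty$ with $w_l$.

*1.* Regular images form an open set. So $u_{l-1}+(t_l/\lambda)e$ is a regular image of $f_{l-1}$ for large $\lambda$. Its pre-activation is $Cu_{l-1}+t_l\mathbf 1\in I^n$, where $\sigma$ is a local diffeomorphism with value $u_l$.

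*2.* Through a local inverse of $f_{l-1}$, we view $U$ as a space of analytic functions of $(u,s)$ near $(u_{l-1},0)$. By analyticity, no nonzero function becomes zero in this way.

The difference between the values of $Cf$ on two parts is a nonzero linear functional of $f$ which vanishes at $e$. Hence the $\kappa$ values of $Cu$ are distinct for a dense set of $u$ in the hyperplane $v^Tu=1$. As $U$ has finite dimension, we can choose finitely many such $u$ so that only the zero element of $U$ vanishes on all the corresponding short segments $s\mapsto u+se$. It suffices to prove the claim on each of these segments.

Fix one of them, and let $a_1,\dots,a_\kappa$ be the values of $Cu$. The restrictions of $U$ to the segment have a basis $g_k(s)=s^{m_k}(1+O(s))$ with distinct $m_k$. In the variable $t=\lambda s\in[-1,1]$, the given relation is a linear relation among
$$1,\quad\sigma(t+a_j),\quad\lambda^{m_k}g_k(t/\lambda)\,\sigma'(t+a_j),\quad\lambda^{m_k}g_k(t/\lambda)\,\sigma''(t+a_j).$$
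As $\lambda\to\infty$, we have $\lambda^{m_k}g_k(t/\lambda)\to t^{m_k}$ uniformly. The limit functions are linearly independent on $[-1,1]$ by Assumption 2.3 and analyticity. Linear independence of finitely many functions is an open condition, so the relation is trivial for large $\lambda$. $\square$

**Lemma 3.5.** *Let $K=3+\log_2n$. There are $w_1,\dots,w_H$ and at most $K^{3L}$ samples whose square loss $\Phi_0$ has the following properties. Its gradient vanishes on all of $M$, and its Hessian at $\theta^*$ is positive semidefinite with kernel $T$.*

**Proof:** For each subspace $B$ above, let $P_0=Q_0$ be the space of affine functions on $B$, and define
$$\begin{aligned}P_l&=\operatorname{span}\{1,\sigma(z_l^1),\dots,\sigma(z_l^\kappa)\}+\sum_j\sigma'(z_l^j)P_{l-1},\\ Q_l&=\operatorname{span}\{1,\sigma(z_l^1),\dots,\sigma(z_l^\kappa)\}+\sum_j\sigma'(z_l^j)Q_{l-1}+\sum_j\sigma''(z_l^j)P_{l-1}^2 .\end{aligned}$$
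Here $P^2$ is the span of all products of two elements of $P$. Since $\kappa+1\le K$, induction gives
$$P_l\subseteq Q_l,\qquad \dim P_l\le K^{l+1},\qquad \dim Q_l\le K^{2l+2}.$$
We choose $w_1,\dots,w_H$ in this order. Each is taken so large that $W_l$ is positive and that Lemma 3.4 applies with $U=Q_{l-1}+P_{l-1}^2$, for all the finitely many $B$.

*Step 1: Constructing the residuals.* Fix $B$. Define linear functionals $\mu_l$ on $Q_l$ by $\mu_0=0$ and
$$\mu_l(1)=\mu_l(\sigma(z_l^j))=0,\qquad\mu_l(\sigma'(z_l^j)\,p)=\mu_{l-1}(p),\qquad\mu_l(\sigma''(z_l^j)\,q)=\int q ,$$
for $p\in Q_{l-1}$ and $q\in P_{l-1}^2$. The integral is over the unit ball of $B$. Lemma 3.4 shows that $\mu_l$ is well defined, and by induction $\mu_l$ vanishes on $P_l$.

Choose $\dim Q_H$ points $x_k\in B$ whose evaluations form a basis of the dual of $Q_H$, and write $\mu_H(q)=\sum_kr_kq(x_k)$. We give $x_k$ the label that makes its residual (output minus label) at $\theta^*$ equal to $r_k$. Let $\Phi_B$ be the square loss of these samples.

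*Step 2: The gradient.* Let $\theta\in M$. Since $B\subseteq A_H$, the pre-activations and the output on $B$ are the same as at $\theta^*$. Take any direction, and regard the derivatives in (1) as functions of $x\in B$. By induction, the entries of $\dot z_l$ lie in $P_{l-1}$ and those of $\dot f_l$ lie in $P_l$. Hence $\dot\Phi_B=\mu_H(\dot z_L)=0$.

*Step 3: The Hessian at $\theta^*$.* In the same way, the entries of $\ddot z_l$ lie in $Q_{l-1}$ and those of $\ddot f_l$ lie in $Q_l$. For neuron $h$ of a hidden layer $l$, (1) gives
$$\mu_l(\ddot f_{l,h})=\int\dot z_{l,h}^2+\sum_g(W_l)_{gh}\,\mu_{l-1}(\ddot f_{l-1,g}),$$
because $\mu_{l-1}$ annihilates the entries of $\dot f_{l-1}$. Therefore
$$\ddot\Phi_B=\sum_k\dot z_L(x_k)^2+\sum_{l=1}^H\sum_h(W_{l+1}\cdots W_L)_h\int\dot z_{l,h}^2\ \ge0 .$$
Suppose equality holds. Then $\dot z_l\equiv0$ on $B$ for $l\le H$. The same holds for $l=L$, by the choice of the $x_k$. So $\dot W_l^Tf_{l-1}(x)+\dot b_l=0$ for all $x\in B$. Since $f_{l-1}$ has a regular image, its range contains an open subset of $B$. Hence $\dot b_l=0$, and the columns of $\dot W_l$ are orthogonal to $B$.

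Finally, let $\Phi_0=\sum_B\Phi_B$. The subspaces $B$ span $A_H$, so the kernel of the Hessian lies in $T$. It contains $T$ by Step 2. There are at most $(1+\log_2n)^{H+1}\le K^L$ subspaces, and each uses at most $K^{2L}$ samples. $\square$

### 3.1. Proof of Theorem 3.1

*Step 1: A weighted loss.* We apply a standard Lyapunov–Schmidt argument to $\Psi_\epsilon=\Phi_0+\epsilon\Phi_1$. Write $\theta-\theta^*=(\xi,\eta)\in T^\perp\times T$. Since $\nabla\Phi_0(0,\eta)=0$ for all $\eta$, the map $(\epsilon,\zeta,\eta)\mapsto\epsilon^{-1}(\nabla\Psi_\epsilon)(\epsilon\zeta,\eta)$ extends smoothly to $\epsilon=0$, where it equals
$$\big(\partial^2_{\xi\xi}\Phi_0(0,\eta)\,\zeta+\partial_\xi\Phi_1(0,\eta),\ \ \partial_\eta\Phi_1(0,\eta)\big).$$
The matrices $J_0=\partial^2_{\xi\xi}\Phi_0(0,0)$ and $J_1=\partial^2_{\eta\eta}\Phi_1(0,0)$ are positive definite by Lemmas 3.5 and 3.3. The displayed map vanishes at $\eta=0$, $\zeta=-J_0^{-1}\partial_\xi\Phi_1(0,0)$. Its Jacobian there is block triangular with diagonal blocks $J_0$ and $J_1$.

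The implicit function theorem gives a critical point $\theta_\epsilon=\theta^*+O(\epsilon)$ of $\Psi_\epsilon$. The identity $\nabla\Phi_0(0,\eta)=0$ also yields $\partial^2_{\xi\eta}\Phi_0=O(\|\xi\|)$ and $\partial^2_{\eta\eta}\Phi_0=O(\|\xi\|^2)$. Thus
$$\nabla^2\Psi_\epsilon(\theta_\epsilon)=\begin{bmatrix}J_0+O(\epsilon)&O(\epsilon)\\O(\epsilon)&\epsilon J_1+O(\epsilon^2)\end{bmatrix}.$$
The Schur complement is $\epsilon J_1+O(\epsilon^2)$, so this matrix is positive definite for small $\epsilon\in(0,1)$.

*Step 2: Removing the weight.* Let $F_L$ denote the output on the first group, and let $r=F_L(\theta_\epsilon)-Y_1=\mathbf 1+O(\epsilon)$. Replace $Y_1$ by $Y_1'=F_L(\theta_\epsilon)-\epsilon r$. Then
$$\tfrac12\|F_L(\theta)-Y_1'\|^2=\epsilon\Phi_1(\theta)+\tfrac{1-\epsilon}2\|F_L(\theta)-F_L(\theta_\epsilon)\|^2+\text{const}.$$
The middle term has zero gradient and positive semidefinite Hessian at $\theta_\epsilon$. So does the loss of any further sample that $\theta_\epsilon$ fits exactly, and we add such samples until there are $N$.

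The ordinary square loss now has a critical point at $\theta_\epsilon$ with positive value and positive definite Hessian. By the implicit function theorem, such a point persists under all small perturbations of $(X,Y)$. The perturbed data with distinct inputs form the required open set. $\square$

## 4. Width $N-1$ Is the Exact Threshold for Unbounded Level Sets

We now give the matching upper bound. If the activation may be any function satisfying Assumptions 2.1 and 2.2, no gap remains.

**Theorem 4.1.** *Let $N\ge3$ and $L\ge2$. Then the following hold:*

1. *Suppose that $n_k\ge N-1$ for some hidden layer $k$, or that $d\ge N-1$ and Assumption 2.1 holds. Then, for all data and all $\varphi$, every connected component of every level set of $\Phi$ is unbounded. Hence so is every valley.*
2. *Suppose that $n_0,\dots,n_H\le N-2$. Then there are data and a piecewise linear $\sigma$ satisfying Assumptions 2.1 and 2.2 for which the square loss has a bad strict local minimum.*

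The first statement contains the unboundedness results of Nguyen (2019, 2021) and needs no pyramidal structure. Together with Theorem 3.1, it places the threshold for each activation of Lemma 2.4 between $N-(3+\log_2N)^{3L}$ and $N-1$.

### 4.1. Proof of Theorem 4.1

*1.* From any $\theta$ we construct an unbounded path on which the output is constant. Let $n_k\ge N-1$, where $k=0$ in the case of the input layer. Write $Z_{k+1}=GV$ with $G=[F_k,\mathbf 1]$ and $V=[W_{k+1}^T,b_{k+1}]^T$. If $G$ has a nonzero kernel, we move a column of $V$ along it. Otherwise $G$ is square and invertible.

Suppose that $k\ge1$. Add $t\ge0$ to the bias of the first neuron of layer $k$. This changes only the first column of $G$, and we call the result $G(t)$. If the first row of $V$ is zero, this is already the required path. Otherwise set $V(t)=G(t)^{-1}Z_{k+1}$ for as long as $\det G(t)\ne0$. By Cramer's rule, the first row of $\det G(t)\,V(t)$ does not depend on $t$. So either the path continues for all $t$, or $V(t)$ diverges as $t$ approaches the first zero of the determinant. In both cases the path is unbounded.

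Suppose that $k=0$. Take $G^{-1}\sigma^{-1}(F_1+t\mathbf 1\mathbf 1^T)$ as the parameters of the first layer, and $b_2-tW_2^T\mathbf 1$ as the second bias. Then $Z_2$ is constant, and the first layer diverges as $t\to\infty$.

*2.* Let $r=(1,\dots,1,1-N)^T$. We construct matrices $F_l^*\in\mathbb R^{N\times n_l}$, $0\le l\le H$, with three properties: the columns lie in $r^\perp$, the rows are distinct, and $[F_l^*,\mathbf 1]$ has full column rank. Since $N\geq3$, $\mathbf 1\in r^\perp$ and $n_l+1\le\dim r^\perp$, a generic matrix with the first property has the other two. Let $X=F_0^*$ be any such matrix.

Given $F_{l-1}^*$, choose an entrywise positive $W_l^*$ and a bias $b_l^*$ such that the entries of $Z_l^*$ are distinct and exceed all entries of the earlier matrices $Z_k^*$ and $F_k^*$. The columns of $Z_l^*$ lie in $r^\perp$. Let $F_l^*$ be a perturbation of $Z_l^*$ with the three properties, so small that the assignment $(Z_l^*)_{ij}\mapsto(F_l^*)_{ij}$, taken over all layers so far, is increasing. For small $|s|$, put
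$$\sigma\big((Z_l^*)_{ij}+s\big)=(F_l^*)_{ij}+s+\tfrac12\operatorname{sign}(r_i)|s| .$$
Extend $\sigma$ to an increasing piecewise linear bijection of $\mathbb R$ with finitely many pieces. Assumption 2.2 holds for every continuous piecewise linear function with at least two pieces (Nguyen, 2019, Lemma 2.3). Finally, take $W_L^*$ positive, $b_L^*=0$ and $Y=F_L^*-r\mathbf 1^T$.

For $\theta$ near $\theta^*$, the row vectors $c_l=r^TF_l(\theta)$ satisfy $c_0=0$ and
$$c_l=c_{l-1}W_l+\tfrac12|r|^T|Z_l-Z_l^*|\quad(l\le H),\qquad c_L=c_HW_L,$$
where absolute values are entrywise. All $W_l$ are positive, so
$$\Phi(\theta)-\Phi(\theta^*)=c_L\mathbf 1+\tfrac12\|F_L-F_L^*\|_F^2\ \ge0 .$$
Equality forces $Z_l=Z_l^*$ for all $l\le L$. By the rank property, this gives $\theta=\theta^*$. $\square$

## 5. A Second Kink Leads to Bounded Valleys at Every Depth

The activation in Theorem 4.1 depends on the architecture, and the sample size in Theorem 3.1 depends on the depth. For piecewise linear activations both dependencies can be removed. With a single kink, rescaling a neuron makes all level sets unbounded, as Nguyen (2019) notes for Leaky-ReLU. Under Assumption 2.1 this is the only nonlinear exception.

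**Theorem 5.1.** *Let $\sigma$ satisfy Assumption 2.1 and be piecewise linear with finitely many kinks, at least two. Let $n\ge2$ and $N\ge n+2\lceil\log_2n\rceil+5$. Then, for every $L\ge2$, there are data on which the square loss of the network of constant width $n$ has a bad strict local minimum.*

For fixed $N$, bounded valleys therefore occur in networks with arbitrarily many parameters.

### 5.1. Proof of Theorem 5.1

After an affine change of parameters, we may assume that $0$ and $1$ are adjacent kinks and that $\sigma(t)=t$ on $[0,1]$. Let $\gamma_0$ be the slope just left of $0$, and $\gamma_1$ the slope just right of $1$. Both are positive and different from $1$. Let $\theta^*$ have identity matrices in the hidden layers, $W_L=\mathbf 1$, and zero biases.

*Step 1: The samples.* Let $\mathcal B$ consist of the $2\lceil\log_2n\rceil$ sets of indices $j\in\{1,\dots,n\}$ obtained by fixing one binary digit of $j-1$. For $j\ne k$, some member of $\mathcal B$ contains $j$ but not $k$. With $e_k$ the standard basis vectors and $\eta>0$ small, the inputs are
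$$0,\quad\tfrac12e_1,\dots,\tfrac12e_n,\quad\tfrac13\mathbf 1,\quad\tfrac23\mathbf 1,\quad\mathbf 1,\quad x_+=(1+\eta)\mathbf 1,\quad x_B=\tfrac1{4n}\mathbf 1_{B^c}-\eta\mathbf 1_B\ \ (B\in\mathcal B).$$

We define two weight vectors on the samples. Each annihilates all affine functions of the input when $\eta=0$. Weights not mentioned are zero.

- The vector $r'$ equals $1/(\gamma_0-1)$ on each $x_B$ and $1/(1-\gamma_1)$ on $x_+$. It is balanced by weights on the affine basis $0,\frac12e_1,\dots,\frac12e_n$.
- The vector $r''$ equals $1/(1-\gamma_0)$ on that basis and $1/(\gamma_1-1)$ on $\mathbf 1$. By symmetry, it can be balanced by weights on $\frac13\mathbf 1$ and $\frac23\mathbf 1$.

*Step 2: First-order growth.* Let $\delta$ be a direction in the hidden parameters, and fix a neuron index $j$. Define the affine functions
$$S_l(x)=\sum_{k\le l}(\dot W_k^Tx+\dot b_k)_j .$$
Let $D_l(x)$ be the limit, as $\eta\downarrow0$, of the one-sided derivative of neuron $j$ of layer $l$ on the sample $x$. Then $D_l$ is the one-sided derivative of $\sigma$ applied to $D_{l-1}+S_l-S_{l-1}$, where the $S_l$ are evaluated at $\eta=0$. For $E=D_H-S_H$, this recursion gives the following.

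- If $0<x_j<1$, then $E(x)=0$.
- If $j\in B$, then $E(x_B)=(\gamma_0-1)\sum_l\gamma_0^{H-l}S_l(x_B)$.
- $E(x_+)=(\gamma_1-1)\sum_l\gamma_1^{H-l}S_l(\mathbf 1)$.
- If $x=0$, or $x=\frac12e_k$ with $k\ne j$, then $E(x)/(1-\gamma_0)\ge0$, with equality exactly when all $S_l(x)\ge0$.
- $E(\mathbf 1)/(\gamma_1-1)\ge0$, with equality exactly when all $S_l(\mathbf 1)\le0$.

Hence $\langle r'',D_H\rangle=\langle r'',E\rangle\ge0$. Suppose that this quantity is zero. Then all the sign conditions above hold, and
$$\langle r',D_H\rangle=\sum_{l=1}^H\Big(\gamma_0^{H-l}\sum_{B\ni j}S_l(x_B)-\gamma_1^{H-l}S_l(\mathbf 1)\Big).$$
At $\eta=0$, the point $x_B$ is a convex combination, with positive coefficients, of $0$ and the $\frac12e_k$ with $k\notin B$. So the sum is nonnegative. It is zero only if every $S_l$ vanishes at $0$, at $\mathbf 1$, and at all $\frac12e_k$ with $k\ne j$. These points form an affine basis, so then all $S_l$ are zero.

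Both pairings are continuous and positively homogeneous in $(S_1,\dots,S_H)$. By compactness of the unit sphere, there is a large $\Lambda$ such that $r=r'+\Lambda r''$ satisfies $\langle r,D_H\rangle>0$ for every $j$ and every nonzero $(S_1,\dots,S_H)$.

*Step 3: The minimum.* For small $\eta>0$, change $r$ by $O(\eta)$ on the affine basis so that $r^T[F_H(\theta^*),\mathbf 1]=0$. Sum Step 2 over $j$. For small enough $\eta$, the directional derivative of $r^TF_H\mathbf 1$ at $\theta^*$ is then at least $c\|\delta\|$ for some $c>0$.

Let $Y=F_L(\theta^*)-r$. The map $F_H$ is locally Lipschitz and directionally differentiable, so its first-order expansion has remainder $o(\|\delta\|)$. If the hidden parameters of $\theta$ and $\theta^*$ differ by $\delta$, then
$$\begin{aligned}\Phi(\theta)-\Phi(\theta^*)&=r^TF_HW_L+\tfrac12\|F_L-F_L(\theta^*)\|^2\\&\ge\big(c-o(1)-O(\|W_L-\mathbf 1\|)\big)\|\delta\|+\tfrac12\|F_L-F_L(\theta^*)\|^2 .\end{aligned}$$
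Near $\theta^*$ this is positive if $\delta\ne0$. It is also positive if $\delta=0$ and $\theta\neq\theta^*$, because $[F_H(\theta^*),\mathbf 1]$ has full column rank. Adding samples that $\theta^*$ fits exactly brings their number to $N$. $\square$

## 6. Related Work

The closest work is that of Li, Ding and Sun (2018). They exclude suboptimal basins when the last hidden layer has $N$ neurons. Their lower bounds concern one hidden layer, scalar inputs and no biases. They reach width $N-1$ with a specially chosen activation, width $(N-1)/2$ for piecewise linear activations that are flat at the origin, and width $1$ for a given smooth activation. The second part of Theorem 4.1 carries their idea of choosing the activation over to all architectures with biases. Theorem 3.1 raises the width for a given smooth activation to $N-\mathrm{polylog}\,N$, in every layer of a deep network. Their single-neuron example holds for generic inputs, whereas ours holds on an open set.

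Bad local minima of wide networks were constructed by Petzka and Sminchisescu (2018) and by Ding, Li and Sun (2019, 2026), partly by the neuron splitting of Fukumizu and Amari (2000). Minima obtained by splitting are never isolated, and by Theorem 4.1 no minimum is isolated at width $N-1$ or more. From Ding, Li and Sun (2019) we take the idea of choosing residuals that annihilate the first-order terms and are positive on the second-order ones. Venturi, Bandeira and Bruna (2018) construct spurious valleys for the population risk of shallow networks.

On the positive side, width $N-1$ appears in the analysis of non-degenerate critical points by Nguyen and Hein (2017). Liu, Zhu and Belkin (2020) exclude isolated minima at a width of order $(N+1)^L$. Cooper (2018) shows that, for generic data, the zero-loss set of a wide smooth network is a manifold of codimension $N$. Theorem 3.1 shows that this dimension count fails for minima of positive loss.

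**Conclusion.** Without a scaling symmetry, a large number of parameters does not make the level sets unbounded. One layer of width $N-1$ does. This width cannot be lowered at all over the general class of activations, and it can be lowered by at most a polylogarithmic term for the standard smooth ones at fixed depth. Our examples use constructed data, and we make no claim about how often training reaches these minima.

**Open problem.** *For tanh or softplus, is the gap between $N$ and the threshold bounded by a constant, or at least by a quantity that does not grow with the depth?*

## A. Proof of Lemma 2.4

All the listed functions are analytic. For tanh and sigmoid, $\sigma'$ is even and $\sigma$ is not. For the others, $\sigma'$ is bounded and $\sigma$ is not. So $\sigma$ is never a polynomial in $\sigma'$. Now suppose that
$$c_0+\sum_i(c_i\sigma+p_i\sigma'+q_i\sigma'')(t+a_i)=0$$
with constants $c_i$ and polynomials $p_i,q_i$.

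Except for GELU, $\sigma'$ is meromorphic on $\mathbb C$ with infinitely many poles, all on the imaginary axis. Differentiate the relation once. Different summands can have poles only on different vertical lines, so each function
$$(c_i+p_i')\sigma'+(p_i+q_i')\sigma''+q_i\sigma'''$$
is entire. Comparing orders of poles shows that $q_i$ vanishes at every pole, so $q_i=0$. The same argument then gives $p_i=0$ and $c_i=0$. Hence $c_0=0$ as well.

For GELU, $\sigma(t)=tG(t)$, where $G$ is the Gaussian distribution function with density $g$. The $i$-th summand is $(P_iG+Q_ig)(t+a_i)$, with
$$P_i=c_it+p_i,\qquad Q_i=tp_i+(2-t^2)q_i .$$
After sufficiently many differentiations, each summand is a polynomial times $e^{-a_it}g(t)$. Distinct exponentials are linearly independent over the polynomials, so each of these terms vanishes. Thus $P_iG+Q_ig$ is a polynomial. It tends to zero at $-\infty$, so it is zero. Letting $t\to+\infty$ gives $P_i=0$, and then $Q_i=0$. Evaluating both at $t=\sqrt2$ gives $c_i=0$. Hence $p_i=q_i=0$ and $c_0=0$. $\square$

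## B. Proof of Lemma 2.6

Choose $w$ such that $Xw$ has distinct entries. Under Assumption 2.2, the vectors $\sigma(Xw+b\mathbf 1)$, $b\in\mathbb R$, span $\mathbb R^N$ (Nguyen, 2019, Lemma 4.4). Since $N-(n+1)\le n-1$, the label vector $Y$ is a linear combination of the columns of $[X,\mathbf 1]$ and at most $n-1$ of these vectors. We realize the latter by $n-1$ neurons of the first layer.

If $\sigma'(a)\ne0$, then $(\sigma(a+st)-\sigma(a))/(s\sigma'(a))\to t$ as $s\to0$, uniformly for bounded $t$. So the remaining neuron of the first layer approximates the linear part. In the same way, one neuron in each later hidden layer carries the whole combination to the output with arbitrarily small error. $\square$
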